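# DEGREE THRESHOLDS FOR POPULATION MODEL-BASED OPTIMIZATION WITH PROJECTION ONTO POLYNOMIAL EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population model-based optimization maintains a distribution over the parameters of a sampling model. Its projected form follows each Bayesian update with a Kullback–Leibler projection onto an exponential family. We ask how fast this family must grow. We study the infinite-population recursion on a parameter box, matching all moments up to degree $d_k$ at iteration $k$. Suppose that $d_k$ increases to infinity and that $(\log d_{k+1})/d_k$ has a limit. For continuously parameterized models with positive densities at almost every parameter, global convergence holds on every problem if and only if this limit is positive. Without positivity, the limit must be infinite. The first lower bound uses specially constructed models that satisfy the hypotheses of the convergence theorem of Chen and Zhou but violate its conclusion. Mixing in the uniform distribution with weight $1/k!$ before each projection lowers the sufficient degree to $k^4$.

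## 1 INTRODUCTION

Model-based methods maximize a black-box function by repeatedly sampling from a distribution and shifting it toward the better samples. The cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu et al. 2007) are standard examples. In population model-based optimization (PMO), Chen and Zhou (2013) place a posterior distribution on the parameter of the sampling model. One of their two variants projects this posterior onto an exponential family at each iteration, as in projection filtering (Brigo et al. 1999, Azimi-Sadjadi and Krishnaprasad 2005, Zhou et al. 2010). Their Theorem 1 asserts global convergence under conditions that they interpret as sufficiently fast decay of the projection error.

Related recursions converge globally when the reweighted distribution is reproduced exactly (Zhang and Mühlenbein 2004), or when it is suitably perturbed (Gerber and Douc 2022, Chen et al. 2024). With projection, Guilmeau et al. (2024) prove improvement at each step, and Andrieu et al. (2024) prove an asymptotic stationarity property. Rudolph (2001) shows that self-adapting a sampling distribution can prevent global convergence. A natural remedy is to enlarge the projection family over time, since exponentials of polynomials approximate regular densities well (Barron and Sheu 1991). We know of no earlier lower bound on the growth that this remedy requires.

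We show that, for regularly growing degrees, the degree must be exponentiated at every iteration. The obstruction lies in the tails. If the likelihood has a zero, a projection of degree $d$ can leave a density as small as $\exp(-e^{cd})$ beyond that zero. The next projection then overlooks an optimum in that region unless its degree is exponential in $d$.

Our results concern the infinite-population recursion on a parameter box, under the assumptions of section 3.2. They are (1) an example, with specially constructed models, in which the hypotheses of Chen and Zhou's Theorem 1 hold, the projection errors decay faster than the reciprocal of every iterated exponential, and the limit is suboptimal; (2) matching conditions for convergence, with and without positive sampling densities, when $(\log d_{k+1})/d_k$ has a limit; and (3) a modification for which polynomial growth suffices.

Section 2 fixes the setting and section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and section 6 concludes.

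## 2 PROBLEM FORMULATION

Let $\mathscr X\subset\mathbb R^n$ be compact. Let $H:\mathscr X\to[H^l,H^u]$ be measurable, with a unique maximizer $x^*$ and maximum $H^*$. The sampling models are probability distributions $f(\cdot;\theta)$ on $\mathscr X$, indexed measurably by a compact box $\Theta\subset\mathbb R^m$ of positive volume.

Let $\mathcal E_d$ be the family of densities $e^Q$ on $\Theta$ with $Q$ a polynomial of total degree at most $d$. Truncated normal densities belong to $\mathcal E_2$. For a bounded density $b$, let $\Pi_db$ minimize
$$D(b\|g)=\int b\log(b/g)$$
over $g\in\mathcal E_d$. On polynomials without constant term, the function $Q\mapsto\log\int e^Q-\int bQ$ is strictly convex and tends to infinity along every ray. Hence $\Pi_db$ exists. It is the unique member of $\mathcal E_d$ whose moments of degree at most $d$ equal those of $b$.

A *schedule* is a sequence of integers $2\le d_1\le d_2\le\cdots$, and we put $d_0=1$. Given a nondecreasing $\Phi:\mathbb N\to\mathbb N$, a schedule is *$\Phi$-bounded* if $d_k\le\Phi(d_{k-1})$ for all $k\ge1$. We write $|E|$ for the volume of a set and $g(E)$ for its mass under a density $g$.

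## 3 PROJECTED POPULATION MODEL-BASED OPTIMIZATION

### 3.1 Framework

Fix a weight function $\varphi$, a quantile parameter $\rho\in(0,1)$, an increment $\varepsilon>0$ and a schedule. The following recursion is Algorithm 2 of Chen and Zhou (2013), with exact integrals in place of sample averages.

**Projected PMO**

1. Initialization: Let $g_1$ be uniform on $\Theta$. Repeat steps 2–5 for $k=1,2,\ldots$
2. Prediction: Put $\tilde b_{k-1}(dx,d\theta)=f(dx;\theta)g_k(\theta)\,d\theta$.
3. Observation: Put $\gamma_k=\sup\{l:\tilde b_{k-1}(H\ge l)\ge\rho\}$. Take $y_k=\gamma_k$ if $k=1$ or $\gamma_k\ge y_{k-1}+\varepsilon$, and $y_k=y_{k-1}$ otherwise.
4. Updating: Put $b_k(dx,d\theta)=\varphi(H(x)-y_k)\tilde b_{k-1}(dx,d\theta)/Z_k$, where $Z_k$ normalizes. The marginal density of $\theta$ is
$$b_k(\theta)=\frac{L_k(\theta)g_k(\theta)}{Z_k},\qquad L_k(\theta)=\int\varphi(H(x)-y_k)f(dx;\theta).$$
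5. Projection: Put $g_{k+1}=\Pi_{d_k}b_k$.

Projections and divergences always refer to the marginal in $\theta$.

### 3.2 Convergence Analysis

The recursion *converges* if $\mathbb E_{b_k}[H(X)]\to H^*$. We use the following assumptions.

**Assumption 1** The function $\varphi$ vanishes on $(-\infty,0)$ and is nonnegative, continuous and strictly increasing on $[0,H^u-H^l]$.

**Assumption 2** Every set $\{H\ge l\}$ with $l<H^*$ has positive volume.

**Assumption 3** For almost every $\theta$, the model $f(\cdot;\theta)$ has a density that is positive on $\mathscr X$.

**Assumption 4** The series $\sum_k(\mathbb E_{b_k}[H(X)]-\mathbb E_{\tilde b_k}[H(X)])$ converges.

**Assumption 5** The marginal densities of $X$ satisfy $\tilde b_k(x)-b_k(x)\to0$ almost everywhere.

**Assumption 6** The function $h(\theta)=\int H(x)f(dx;\theta)$ is continuous with maximum $H^*$, and $f(\{x^*\};\theta)=0$ for almost every $\theta$.

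Assumptions 1–5 are those of Chen and Zhou's Theorem 1, with two points of interpretation. They require $\varphi(0)>0$, whereas we also admit the weight $\varphi(u)\propto u$ of their experiments. They also require positivity at the sampled parameters, which Assumption 3 gives almost surely. It cannot hold at every parameter, because the optimal model is a point mass.

Assumption 6 says that the family contains the optimal model and is continuously parameterized. It holds, for example, when $H$ is continuous on a box and the models are truncated normal distributions, with means in that box and standard deviations in $[0,\sigma_{\max}]$.

**Theorem 1** Suppose $\log\Phi(j)=o(j)$. There is an instance with $n=1$, $m=2$, $\rho=0.1$, $\varphi(0)>0$ and a continuous piecewise linear $H$ with the following property. For every $\varepsilon>0$ and every $\Phi$-bounded schedule, Assumptions 1–6 hold and
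$$D(b_k\|g_{k+1})=O(d_k^{-1/2}),\qquad\text{but}\qquad \mathbb E_{b_k}[H(X)]\to0<1=H^*.$$

Thus Theorem 1 of Chen and Zhou (2013) does not hold as stated for the projected recursion. Our example does not concern their Theorem 2, which treats artificial noise. Since one instance defeats all $\Phi$-bounded schedules, choosing the degrees adaptively within this bound does not help.

**Theorem 2** Under Assumptions 1–3 and 6, the recursion converges if $d_k\to\infty$ and $\liminf_k(\log d_{k+1})/d_k>0$.

The threshold changes when positivity is dropped.

**Theorem 3** (a) Under Assumptions 1 and 6, the recursion converges if $(\log d_{k+1})/d_k\to\infty$.

(b) Let $\Phi(j)=A^j$ for an integer $A\ge2$, and fix $\rho$ and $\varepsilon$. There is a continuous piecewise linear $H$ on an interval, with $H^*=1$, such that the models $f(\cdot;\theta)=\delta_\theta$ and the weight $\varphi(u)=2u$ on $[0,1]$ satisfy Assumptions 1, 2 and 6, but $\limsup_k\mathbb E_{b_k}[H(X)]\le1/2$ for every $\Phi$-bounded schedule.

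**Corollary 1** Suppose $d_k\to\infty$ and $(\log d_{k+1})/d_k\to\zeta\in[0,\infty]$. The recursion converges on all instances satisfying Assumptions 1–3 and 6 if and only if $\zeta>0$. It converges on all instances satisfying Assumptions 1 and 6 if and only if $\zeta=\infty$.

*Proof.* If $\zeta=0$, the schedule is $\Phi$-bounded for $\Phi(j)=\max\{d_k:d_{k-1}\le j\}$, and $\log\Phi(j)=o(j)$. If $\zeta<\infty$, it is $\Phi$-bounded for $\Phi(j)=A^j$ with $A$ large. Apply Theorems 1–3. ∎

For example, $d_{k+1}=\lceil e^{\sqrt{d_k}}\rceil$ outgrows every iterated exponential of $k$, yet can fail with positive densities. The schedule $d_{k+1}=2^{d_k}$ succeeds with positive densities but can fail without them. The schedule $d_{k+1}=d_k^{d_k}$ succeeds in both settings.

Our last result uses a defensive mixture, a device known from importance sampling (Hesterberg 1995) and from model reference adaptive search (Hu et al. 2007).

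**Theorem 4** Replace step 5 by
$$g_{k+1}=\Pi_{d_k}\big[(1-\beta_k)b_k+\beta_kg_1\big],\qquad\beta_k=1/k!. \tag{1}$$
Under Assumptions 1 and 6, this recursion converges if $d_k\ge k^4$ for all large $k$.

### 3.3 Preliminary Facts

Let $\Delta(\theta)$ be the distance from $\theta$ to $\{h=H^*\}$ in the maximum norm. We use the following consequence of Jensen's inequality:
$$\int bF\le D(b\|g)+\log\int ge^F. \tag{2}$$

**Lemma 1** Suppose Assumptions 1 and 6 hold.

(a) Both recursions are well defined, and there are $K$ and $y<H^*$ with $y_k=y$ for $k\ge K$. Put $L=L_K$ and $L^*=\varphi(H^*-y)>0$. Then $L\le L^*$, and $L(\theta)\to L^*$ as $\Delta(\theta)\to0$. For every $R>0$, $L$ is bounded away from $L^*$ on $\{\Delta\ge R\}$.

(b) In the unmodified recursion, $D(b_k\|g_{k+1})\le\log(\sup L_k/Z_k)$. If $y_{k+1}=y_k$, then $Z_{k+1}\ge Z_k$.

*Proof.* (a) The law $\tilde b_{k-1}$ gives $x^*$ no mass, so $H^l\le\gamma_k<H^*$ and $y_k<H^*$. As $\Delta(\theta)\to0$, Markov's inequality gives $H(X)\to H^*$ in probability under $f(\cdot;\theta)$. Hence $L_k(\theta)\to\varphi(H^*-y_k)>0$, and $Z_k>0$. Every change of $y_k$ is an increase of at least $\varepsilon$, so there are finitely many changes.

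On $\{\Delta\ge R\}$ we have $h\le H^*-\delta$ for some $\delta>0$. There, $H(X)\le H^*-\delta/2$ has probability at least $\delta/(2(H^*-H^l))$. Assumption 1 then bounds $L$ away from $L^*$.

(b) Since $g_k\in\mathcal E_{d_k}$,
$$D(b_k\|g_{k+1})\le D(b_k\|g_k)=\int b_k\log L_k-\log Z_k.$$
This gives the first claim. Combining it with (2) for $g=g_{k+1}$ and $F=\log L_k$ gives the second. ∎

The monotonicity in (b) is known; see Proposition 1 and Remark 1 of Guilmeau et al. (2024).

## 4 LOWER BOUNDS

### 4.1 One Projection

Fix $T\ge1$ and put $B=4000(1+T)$. In sections 4.1 and 4.2, densities live on $[-1,T]$, and $\ell\ge0$ is a continuous function with
$$\ell(t)=-t\quad\text{for }-1\le t\le0.$$
Let $\mathcal C$ be the set of polynomials with nonnegative coefficients and no constant term.

We need a standard sublevel estimate (see Carbery et al. 1999). If $j\ge1$ and a smooth $F$ satisfies $|F^{(j)}|\ge j!\,\alpha>0$ on an interval $I$, then
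$$\big|\{t\in I:|F(t)|<\alpha(\lambda/2e)^j\}\big|\le\lambda. \tag{3}$$
Indeed, a set of larger measure contains points $t_0<\dots<t_j$ with gaps at least $\lambda/j$. The divided difference of $F$ at these points has modulus at least $\alpha$. Its modulus is also at most $\max_i|F(t_i)|(2j/\lambda)^j/j!$, which would be less than $\alpha$.

The next proof begins with the classical count of sign changes between densities with equal moments (Karlin and Studden 1966). The main work is to confine these sign changes to $(-1,0)$.

**Lemma 2** Let $d\ge2$, let $q\in\mathcal C$ have degree at most $d$, and let $w\in(0,1]$ satisfy $q(w)\le1$. Suppose
$$\int_0^T\ell e^{-q}\le(w/B)^{d+2}. \tag{4}$$
Then $\Pi_d$ maps the density proportional to $\ell e^{-q}$ to one proportional to $e^{-q-r}$, where $r\in\mathcal C$ and
$$r(t)\ge\max\Big\{d\,t,\ \frac{(1+t)^d-1}{d}\Big\},\qquad t\ge0. \tag{5}$$

*Proof.* Scale the projection to have the same mass as $\ell e^{-q}$, and write it as $e^{-q-p}$ with $\deg p\le d$. Moment matching gives
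$$\int_{-1}^TP\,(e^{-p}-\ell)e^{-q}=0\qquad\text{whenever }\deg P\le d. \tag{6}$$
On $[-1,0)$, put $F(t)=-\log(-t)-p(t)$, so that $e^{-p}-\ell=\ell(e^F-1)$. We have $F^{(d+1)}(t)=d!/|t|^{d+1}$, so $F$ has finitely many zeros. Also $F(t)\to+\infty$ as $t\uparrow0$.

Suppose that $F$ has at most $d$ sign changes in $(-1,0)$. Let $P$ be the monic polynomial with a simple zero at each of them and no other zeros. Then $PF\ge0$ on $[-1,0)$, and $0<P\le(1+T)^d$ on $[0,T]$. By (6) and (4),
$$\int_{-1}^0|P|\,\ell\,|e^F-1|\,e^{-q}\le\int_0^TP\ell e^{-q}\le(w/4000)^{d+2}. \tag{7}$$

On $I=[-w,-w/2]$ we have $\ell\ge w/2$ and $q(t)\le q(|t|)\le1$. Apply (3) with $\lambda=w/8$ to $F$, and also to $P$ unless $P=1$. Since $16e<44$, there is a subset of $I$ of measure at least $w/4$ on which
$$|P|\ge(w/44)^d,\qquad |F|\ge\frac{44^{-(d+1)}}{d+1}\ge2\cdot88^{-(d+1)}.$$
Using $|e^F-1|\ge\min(|F|,1)/2$, the left side of (7) is at least
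$$\frac w4\cdot\frac w2\cdot e^{-1}\Big(\frac w{44}\Big)^d88^{-(d+1)}>(w/4000)^{d+2}.$$
This contradicts (7).

Therefore $F$ has at least $d+1$ zeros in $(-1,0)$. By Rolle's theorem, $F'$ vanishes at distinct points $-a_1,\dots,-a_d$ with $0<a_i<1$. Now $-tF'(t)=1+tp'(t)$ is a polynomial of degree at most $d$ that equals $1$ at the origin. Hence
$$1+tp'(t)=\prod_{i=1}^d(1+t/a_i).$$
For $1\le j\le d$, the coefficient of $t^j$ in $r=p-p(0)$ is thus at least $\binom dj/j$. This proves $r\in\mathcal C$ and (5). ∎

### 4.2 Repeated Projections

Given $\Phi$, define
$$N_j=B\,\Phi(j)^2,\qquad\tau_j=\min\{T,\ (1+jN_j)^{1/j}-1\},$$
$$\eta(t)=\tfrac12\inf\Big(\{e^{-1/t}\}\cup\{e^{-N_j}:\tau_j\ge t\}\Big),\qquad0<t\le T.$$
The function $\eta$ is nondecreasing and at most $1/2$. It is positive at every $t>\limsup_j\tau_j$. Note also that $\tau_1=T$.

**Lemma 3** Suppose $\int_0^t\ell\le\eta(t)$ for $0<t\le T$, and take a $\Phi$-bounded schedule. Let $G_1$ be uniform, and let $G_{k+1}$ be the image under $\Pi_{d_k}$ of the density proportional to $\ell G_k$. Then, for $0<a\le1/2$ and all $k$,
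$$G_k([T-a,T])\le\min\{a/T,\ e^{-(k-1)}\}. \tag{8}$$

*Proof.* We show by induction that Lemma 2 applies at every step. Suppose it applies before step $k$. Then $G_k\propto e^{-q}$ with $q=r_1+\dots+r_{k-1}\in\mathcal C$, where $r_i$ satisfies (5) with degree $d_i$. Put $d=d_k$, and let $w$ be the largest number in $(0,1]$ with $q(w)\le1$.

Write $J=\int_0^T\ell e^{-q}$. For every $t\in(0,T]$,
$$J\le\eta(t)+\tfrac12e^{-q(t)}, \tag{9}$$
and the last term can be omitted if $t=T$. Condition (4) reads $J\le e^{-M}$, where
$$M=(d+2)\log(B/w)\le4d\,(B/w)^{1/4}.$$

*Case 1: $1/w\ge B(4d)^4$.* Then $M\le w^{-1/2}$ and $q(w)=1$. Since $q(t)/t$ is nondecreasing, $q(\sqrt w)\ge w^{-1/2}$. Taking $t=\sqrt w$ in (9) gives $J\le\exp(-w^{-1/2})\le e^{-M}$.

*Case 2: $1/w<B(4d)^4$.* Put $j=d_{k-1}$. Then
$$M\le16d^2\sqrt B\le Bd^2\le N_j.$$
If $\tau_j<T$, then $k\ge2$, and (5) for $r_{k-1}$ gives $q(\tau_j)\ge N_j$. Whether or not $\tau_j=T$, taking $t=\tau_j$ in (9) gives $J\le e^{-N_j}\le e^{-M}$.

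This completes the induction. The density $G_k$ is nonincreasing on $[0,T]$, which gives the first bound in (8). For $t\ge0$, superadditivity of $q$ and (5) give
$$q(T-a+t)\ge q(T-a)+q(t)\ge k-1+q(t).$$
Comparing $[T-a,T]$ with $[0,a]$ gives the second bound. ∎

### 4.3 Proof of Theorem 1

**The likelihood.** Take $T=1$. Since $\log\Phi(j)=o(j)$, we have $\tau_j\to0$, so $\eta>0$ on $(0,1]$. Put $a=\min\{1/100,\eta(1/2)/2\}$ and
$$\ell_0(t)=\begin{cases}-t,&t\le0,\\ \frac12\int_0^t\eta,&t>0,\end{cases}\qquad
\chi(t)=\max\Big\{0,1-\frac{1-t}a\Big\},\qquad \ell=(1-\chi)\ell_0+2\chi.$$
The function $\ell$ is Lipschitz, vanishes only at $0$, and satisfies $\ell\le1+\chi$. Since $\ell_0\le\eta/2$ on $(0,1]$, $\chi=0$ on $[0,1/2]$ and $\int2\chi=a$, Lemma 3 applies.

**The objective and the models.** Let $\mathscr X=[-1,2]$, let $\varphi(u)=(1+u)/4$ on $[0,2]$, and let
$$H(x)=\min(x,0)+\max(x-1,0).$$
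Thus $x^*=2$ and $H^*=1$. Write $U_I$ for the uniform law on an interval $I$, understood as a point mass if $I$ is a point. For $\theta=(t,s)\in[-1,1]\times[0,1]$, define
$$\nu^+_\theta=(1-\tfrac{s^2}2)\big[(1-\chi(t))U_{[0,s^2]}+\chi(t)U_{[2-s^2,2]}\big]+\tfrac{s^2}2U_{[0,2]},$$
$$\nu^-_\theta=(1-\tfrac{s^2}2)U_{[-s^2,0]}+\tfrac{s^2}2U_{[-1,0]},$$
$$W(\theta)=\int(1+H)\,d\nu^+_\theta=1+\chi(t)(1-\tfrac{s^2}2)^2+\tfrac{s^2}8.$$
The models are
$$f(\cdot;\theta)=\pi(\theta)\nu^+_\theta+(1-\pi(\theta))\nu^-_\theta,\qquad\pi(\theta)=\frac{\ell(t)e^{-s}}{W(\theta)}.$$
They are probability distributions because
$$W\ge1+(1-s)\chi\ge(1+\chi)(1-s/2)\ge\ell e^{-s}.$$
The last inequality is strict for $s>0$. Hence $0<\pi<1$, and $f(\cdot;\theta)$ has a positive density, whenever $s>0$ and $t\ne0$. The family is weakly continuous and $f(\cdot;(1,0))=\delta_2$. Assumptions 1–3 and 6 therefore hold.

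**The recursion.** We prove by induction that
$$g_k(t,s)=G_k(t)e_k(s),\qquad e_k(s)\propto e^{-(k-1)s},\qquad y_k=0,$$
where $e_k$ is a density on $[0,1]$. The density $g_1$ has this form. If $g_k$ does, then (8) and the monotonicity of $e_k$ give
$$\tilde b_{k-1}(H>0)\le\mathbb E_{g_k}[\chi+s^2/4]\le\tfrac1{100}+\tfrac1{12}<\rho.$$
So $\gamma_k\le0$. At the first iteration, integration over $t\le0$ gives
$$\tilde b_0(H\ge0)\ge\tfrac14(1-e^{-1})\tfrac89>\rho.$$
Hence $\gamma_1=0$, and $y_k=0$.

It follows that $L_k(t,s)=\ell(t)e^{-s}/4$ for $s>0$. Thus $b_k(t,s)=\hat G_k(t)e_{k+1}(s)$, where $\hat G_k\propto\ell G_k$. The density $G_{k+1}(t)e_{k+1}(s)$ lies in $\mathcal E_{d_k}$ and has the same moments as $b_k$ up to total degree $d_k$. It is therefore $g_{k+1}$.

**The limit and Assumptions 4 and 5.** Lemma 1(b) gives $Z_k\ge Z_1$, so $b_k(x)\le\tilde b_{k-1}(x)/Z_1$. The construction and (8) give
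$$\int|H(x)|f(dx;\theta)\le\chi(t)+s^2,\qquad\mathbb E_{g_k}[\chi+s^2]=O(k^{-2}).$$
Hence both $\mathbb E_{\tilde b_k}|H(X)|$ and $\mathbb E_{b_k}|H(X)|$ are $O(k^{-2})$. This proves the stated limit, and shows that the series in Assumption 4 converges absolutely.

Fix $x\notin\{0,2\}$ and put $\delta=\min(|x|,2-x)$. An interval of length $s^2$ in the construction can contain $x$ only if $s^2\ge\delta$. Thus $f(x;\theta)\le s^2(1+\delta^{-2})$ for $s>0$. Both $\tilde b_k(x)$ and $b_k(x)$ tend to zero, which proves Assumption 5.

**The projection error.** Put $\kappa=d_k^{-1/2}$ and $z_k=\int\ell G_k\ge4Z_1$. The function $\log(\ell+\kappa)$ has Lipschitz constant $O(1/\kappa)$. Jackson's theorem approximates it uniformly by a polynomial $p$ of degree at most $d_k$, with error $E=O(1/(\kappa d_k))$. Comparing $G_{k+1}$ with the density proportional to $G_ke^p$ gives
$$D(b_k\|g_{k+1})\le\int\hat G_k(\log\ell-p)+\log\frac{\int G_ke^p}{z_k}\le2E+\log\Big(1+\frac\kappa{z_k}\Big)=O(d_k^{-1/2}).\qquad∎$$

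### 4.4 Proof of Theorem 3(b)

Take $T=A^2+2/\rho$. Since $\tau_j\to A^2-1$, we have $\eta(T-1)>0$. Put $\kappa=\min(\varepsilon,1)/2$ and $a=2\kappa\eta(T-1)\le1/2$.

On $\mathscr X=\Theta=[-1,T]$, let $H(x)=-\kappa x$ for $x\le0$, let $H=0$ on $[0,T-a]$, and let $H$ then rise linearly to $H(T)=1$. Assumptions 1, 2 and 6 hold. The function $\ell=H/\kappa$ vanishes on $[0,T-1]$ and has $\int_0^T\ell=\eta(T-1)$, so Lemma 3 applies.

Initially $\tilde b_0(H>0)=(1+a)/(1+T)<\rho$, so $y_1=0$. As long as the threshold is zero, the likelihood is proportional to $\ell$ and $g_k=G_k$. By (8), $\tilde b_{k-1}(H>\kappa)\le a/T<\rho$. Hence $\gamma_k\le\kappa<\varepsilon$, and the threshold never changes. Lemma 1(b) and (8) now give
$$\mathbb E_{b_k}[H(X)]\le\kappa+2e^{-(k-1)}/Z_1.\qquad∎$$

## 5 UPPER BOUNDS

After an affine change of variables, we may take $\Theta=[0,1]^m$. We use $K$, $y$, $L$ and $L^*$ from Lemma 1.

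### 5.1 A Lower Bound on the Projected Density

We use the multivariate Remez inequality (Brudnyi and Ganzburg 1973). Let $V\subset\mathbb R^m$ be a convex body, and let $E\subset V$ be measurable with $|E|\ge\lambda|V|$, where $0<\lambda<1$. Every polynomial $P$ of degree at most $d$ satisfies
$$\sup_V|P|\le T_d\Big(\frac{1+(1-\lambda)^{1/m}}{1-(1-\lambda)^{1/m}}\Big)\sup_E|P|\le e^{\omega(\lambda)d}\sup_E|P|. \tag{10}$$
Here $T_d$ is the Chebyshev polynomial and $\omega(\lambda)$ is the inverse hyperbolic cosine of its argument. In particular, $\omega(\lambda)\to0$ as $\lambda\to1$.

**Lemma 4** Under the hypotheses of Theorem 2 or Theorem 3(a), $g_k\ge\exp(-d_k^{1/4})$ on $\Theta$ for all large $k$.

*Proof.* Choose $c>0$ such that $d_{k+1}\ge e^{cd_k}$ for large $k$. Since $d_k\to\infty$, eventually $d_{k+1}\ge d_k^2$, so $d_k/C^k\to\infty$ for every $C$. Put
$$Q_k=\log g_k,\qquad M_k=\max(-Q_k,0),\qquad S_k=\{M_k\le\sqrt{d_k}\}.$$
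Let $S$ be the set of points with $L>0$ that belong to $S_k$ for all large $k$.

*Step 1: an inequality between successive tails.* Since $g_{k+1}e^{M_{k+1}}\le g_{k+1}+1$, inequality (2) and Lemma 1(b) give $\int b_kM_{k+1}\le\log(2L^*/Z_k)$ for $k\ge K$. Multiply by $Z_k$ and use $g_k\ge e^{-M_k}$ to obtain
$$\int Le^{-M_k}M_{k+1}\le Z_k\log(2L^*/Z_k)\le L^*. \tag{11}$$
Consequently, for large $k$,
$$\int_{S_k\setminus S_{k+1}}L\le\frac{L^*e^{\sqrt{d_k}}}{\sqrt{d_{k+1}}}\le e^{-cd_k/3}. \tag{12}$$

*Step 2: $S$ has positive volume.* Put $R=L^*/Z_K$, so that $b_k\le Rg_k$ for $k\ge K$. Moment matching gives
$$\int g_{k+1}\log g_{k+1}=\int b_k\log g_{k+1}\le\int b_k\log b_k.$$
Since $u\log u\ge-1$, the quantities $E_k=\int g_k\max(Q_k,0)$ satisfy $E_{k+1}\le1+\log R+RE_k$. Hence $E_k\le C^k$ for some $C$.

Put $l=Z_K/2$ and $p=1/(6R)$. From $\int Lg_k\ge Z_K$ we get $g_k(L\ge l)\ge3p$. Each of the sets $\{g_k<p\}$ and $\{Q_k>C^k/p\}$ has $g_k$-mass at most $p$. Therefore
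$$\{L\ge l,\ p\le g_k\le e^{C^k/p}\}$$
has $g_k$-mass at least $p$, and so has volume at least $pe^{-C^k/p}$. For large $k$ this set lies in $S_k$, and
$$\int_{S_k}L\ge lp\,e^{-C^k/p}>\sum_{j\ge k}e^{-cd_j/3}.$$
By (12), $L$ has positive integral over $\bigcap_{j\ge k}S_j$. Thus $|S|>0$.

*Step 3: extension from $S$ to a box.* The series $\sum k^{-2}Le^{-M_k}M_{k+1}$ and $\sum k^{-2}g_k$ have finite integrals, the first by (11). Their terms therefore tend to zero almost everywhere. At almost every point of $S$, it follows that $|Q_{k+1}|\le\exp(2\sqrt{d_k})$ for all large $k$.

Let $V\subset\Theta$ be a box with $|S\cap V|>\lambda|V|$, and suppose $\omega(\lambda)<c/4$. The preceding bound holds from one common index onward on a subset of $V$ of volume at least $\lambda|V|$. By (10), for large $k$,
$$\sup_V|Q_{k+1}|\le\exp\big(\omega(\lambda)d_k+2\sqrt{d_k}\big)\le d_{k+1}^{1/4}. \tag{13}$$

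*Step 4: extension to $\Theta$.* In Theorem 3(a), $c$ may be arbitrarily large. We can then take $V=\Theta$ and $\lambda=|S|/2$ in (13).

In Theorem 2, fix $\lambda<1$ with $\omega(\lambda)<c/4$. Assumptions 2 and 3 give $L>0$ almost everywhere. Whenever $|S\cap V|>\lambda|V|$, inequality (13) therefore implies $|S\cap V|=|V|$. So, for every box $V\subset\Theta$ of positive volume, the ratio $|S\cap V|/|V|$ is either at most $\lambda$ or equal to $1$.

By the Lebesgue density theorem, the ratio exceeds $\lambda$ for some small cube. Enlarge this cube continuously through boxes until it becomes $\Theta$. The ratio varies continuously, so it remains $1$. Hence (13) again holds with $V=\Theta$. ∎

### 5.2 Concentration

Suppose that probability measures $\nu,\nu'$ on $\Theta$ have equal moments up to degree $d\ge m$. For a Borel set $E$, let $E^w$ be its open $w$-neighborhood in the maximum norm. The classical Bernstein polynomial argument gives
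$$\nu(E)\le\nu'(E^w)+2\xi,\qquad\xi=2m\exp(-\lfloor d/m\rfloor w^2/2). \tag{14}$$
To verify this, put $j=\lfloor d/m\rfloor$, and let $Y_\theta$ have independent coordinates distributed as $\mathrm{Bin}(j,\theta_i)/j$. Then $P(\theta)=\Pr(Y_\theta\in E^{w/2})$ is a polynomial of degree at most $d$ with values in $[0,1]$. Hoeffding's inequality gives $P\ge1-\xi$ on $E$ and $P\le\xi$ outside $E^w$. Since $\int P\,d\nu=\int P\,d\nu'$, (14) follows.

Put $w_k=d_k^{-3/10}$, and let $\xi_k$ be the value of $\xi$ for $(d_k,w_k)$. If $d_k\ge k^4$ eventually, then
$$\sum_kw_k<\infty,\qquad\xi_k=o\big(\exp(-d_k^{1/3})\big),\qquad\xi_k=o(1/k!). \tag{15}$$

**Lemma 5** Suppose Assumptions 1 and 6 hold and $d_k\ge k^4$ eventually. Consider either recursion. If, for every $r>0$,
$$g_k(\Delta<r)\ge\exp(-d_k^{1/3})\quad\text{for all large }k, \tag{16}$$
then the recursion converges.

*Proof.* Regard the unmodified recursion as (1) with $\beta_k=0$. Fix $R>0$. By Lemma 1(a), there are $0<l_1<l_2<L^*$ and $r\in(0,R]$ such that $L\le l_1$ on $\{\Delta\ge R\}$ and $L\ge l_2$ on $\{\Delta<2r\}$.

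Choose a large $k_0\ge K$ with $\sum_{j\ge k_0}w_j<r$. For $k\ge k_0$, put
$$\sigma_k=\sum_{k_0\le j<k}w_j,\qquad u_k=g_k(\Delta<r+\sigma_k),\qquad v_k=g_k(\Delta\ge R+\sigma_k).$$
Apply (14), once in each direction, to the densities before and after projection. This gives
$$u_{k+1}\ge(1-\beta_k)\frac{l_2u_k}{Z_k}-2\xi_k,\qquad v_{k+1}\le\frac{l_1v_k}{Z_k}+\beta_k+2\xi_k.$$
By (15) and (16), $\xi_k=o(u_k)$. Since $Z_k\le L^*$, we get $u_{k+1}\ge(1-o(1))l_2u_k/Z_k$. In particular, $u_k$ is bounded below by a positive geometric sequence, so $(\beta_k+2\xi_k)/u_{k+1}\to0$. Therefore
$$\frac{v_{k+1}}{u_{k+1}}\le\Big(\frac{l_1}{l_2}+o(1)\Big)\frac{v_k}{u_k}+o(1).$$
It follows that $v_k\to0$, and hence $g_k(\Delta\ge2R)\to0$.

As $R$ was arbitrary, $\mathbb E_{\tilde b_{k-1}}[H(X)]=\int hg_k\to H^*$. Reweighting by a nondecreasing function of $H$ cannot decrease the mean of $H$. Thus $\mathbb E_{b_k}[H(X)]\to H^*$. ∎

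*Proof of Theorems 2 and 3(a).* The schedules satisfy $d_k\ge k^4$ eventually. Each set $\{\Delta<r\}$ has positive volume, so Lemma 4 implies (16). Apply Lemma 5. ∎

*Proof of Theorem 4.* Fix $r>0$. For large $k$, (1), (14) and (15) give
$$g_k(\Delta<r)\ge\frac{|\{\Delta<r/2\}|}{(k-1)!}-2\xi_{k-1}\ge\exp(-k^{4/3})\ge\exp(-d_k^{1/3}).$$
Apply Lemma 5. ∎

## 6 CONCLUSION

For exact PMO with projection onto polynomial exponential families, even extremely small projection errors do not ensure global convergence. When the degrees increase to infinity and $(\log d_{k+1})/d_k$ has a limit, that limit decides convergence on both problem classes studied here. A uniform component of weight $1/k!$ replaces the resulting tower of exponentials by a polynomial.

Two questions remain. Our conditions do not decide every schedule for which this ratio oscillates. Also, the convergence theorems cover truncated normal sampling models, but the lower bounds use other models, and we do not know whether the threshold is the same for the normal family alone.

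## REFERENCES

Andrieu, C., N. Chopin, E. Fincato, and M. Gerber. 2024. "Gradient-Free Optimization via Integration". arXiv:2408.00888.

Azimi-Sadjadi, B., and P. S. Krishnaprasad. 2005. "Approximate Nonlinear Filtering and its Application in Navigation". *Automatica* 41:945–956.

Barron, A. R., and C.-H. Sheu. 1991. "Approximation of Density Functions by Sequences of Exponential Families". *Annals of Statistics* 19:1347–1369.

Brigo, D., B. Hanzon, and F. Le Gland. 1999. "Approximate Nonlinear Filtering by Projection on Exponential Manifolds of Densities". *Bernoulli* 5:495–534.

Brudnyi, Yu. A., and M. I. Ganzburg. 1973. "On an Extremal Problem for Polynomials in n Variables". *Mathematics of the USSR-Izvestiya* 7:345–356.

Carbery, A., M. Christ, and J. Wright. 1999. "Multidimensional van der Corput and Sublevel Set Estimates". *Journal of the American Mathematical Society* 12:981–1015.

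Chen, X., and E. Zhou. 2013. "Population Model-Based Optimization with Sequential Monte Carlo". In *Proceedings of the 2013 Winter Simulation Conference*.

Chen, Y., M. Gerber, C. Andrieu, and R. Douc. 2024. "Self-Organizing State-Space Models with Artificial Dynamics". arXiv:2409.08928.

Gerber, M., and R. Douc. 2022. "A Global Stochastic Optimization Particle Filter Algorithm". *Biometrika* 109:937–955.

Guilmeau, T., E. Chouzenoux, and V. Elvira. 2024. "A Divergence-Based Condition to Ensure Quantile Improvement in Black-Box Global Optimization". arXiv:2402.01277.

Hesterberg, T. 1995. "Weighted Average Importance Sampling and Defensive Mixture Distributions". *Technometrics* 37:185–194.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55:549–568.

Karlin, S., and W. J. Studden. 1966. *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.

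Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. New York: Springer.

Rudolph, G. 2001. "Self-Adaptive Mutations May Lead to Premature Convergence". *IEEE Transactions on Evolutionary Computation* 5:410–414.

Zhang, Q., and H. Mühlenbein. 2004. "On the Convergence of a Class of Estimation of Distribution Algorithms". *IEEE Transactions on Evolutionary Computation* 8:127–136.

Zhou, E., M. C. Fu, and S. I. Marcus. 2010. "Solving Continuous-State POMDPs via Density Projection". *IEEE Transactions on Automatic Control* 55:1101–1116.
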